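\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tell}{\tilde{\ell}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\bintree}{\textsc{BinTree}}
\newcommand{\shifttree}{\textsc{ShiftTree}}
\newcommand{\select}{\textsc{Select}}

\begin{document}

\title{Private Selection via Gaussian Mechanism:\\
A Short Proof without $\log\log$ Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
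\maketitle

\begin{abstract}
Leeman and Manurangsi~\cite{LM26} showed that differentially private selection
from a candidate set $\calY$ can be solved with expected error
$O(\log|\calY| \cdot (\log\log|\calY|)^{11})$ by an algorithm that sees the data
only through the Gaussian mechanism on low-sensitivity queries. We give a short
proof of their theorem, which also removes the $\log\log$ factors. The resulting
error of $O(\log|\calY|)$ is that of the exponential mechanism, as asked for by
Steinke~\cite{Ste25}. The idea is to shift each loss by a public exponential random
variable, and then to run Steinke's binary tree algorithm with random splits and
decreasing budgets.
\end{abstract}

\section{Introduction}

Many algorithms in differential privacy (DP)~\cite{DMNS06} are assembled from two
tools. The first releases a low-sensitivity statistic after adding
Laplace~\cite{DMNS06} or Gaussian~\cite{DKMMN06} noise. The second, the
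\emph{exponential mechanism}~\cite{MT07}, solves the following problem.

\begin{definition}[Selection]
An instance of Selection consists of a finite non-empty set $\calY$ of candidates and
sensitivity-1 losses $\ell_y : \calX^* \to \R$, one for each $y \in \calY$. On a
dataset $X \in \calX^*$, the \emph{error} of an output $y_{\out} \in \calY$ is
\[
\ell_{y_{\out}}(X) - \min_{y \in \calY} \ell_y(X).
\]
An algorithm has \emph{expected error} $\nu$ if this quantity has expectation at most
$\nu$ for every $X$.
\end{definition}

Under $\rho$-zero-concentrated DP (zCDP)~\cite{DR16,BS16}, the exponential mechanism
has expected error $O(\log|\calY|/\sqrt{\rho})$. Steinke~\cite{Ste25} asked whether
Gaussian noise addition alone can do as well. We use the formulation of his model
given in~\cite{LM26}.\footnote{Steinke gives all queries the same budget. For
algorithms with a bounded number of queries, such as ours, this restriction costs at
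most a factor of two in $\rho$~\cite[Lemma 14]{LM26}.} By composition, every algorithm
in this model is $\rho$-zCDP.

\begin{definition}[Gaussian Mechanism with Budget~\cite{Ste25,LM26}]\label{def:model}
A randomized algorithm with budget $\rho > 0$ accesses $X$ only through a bounded
number of adaptive queries. Its $i$-th query is a sensitivity-1 function
$q_i : \calX^* \to \R$ together with a budget $\rho_i > 0$. The answer is
$q_i(X) + Z_i$, for fresh noise $Z_i \sim \calN(0, \frac{1}{2\rho_i})$. The budgets
must satisfy $\sum_i \rho_i \le \rho$.
\end{definition}

Steinke obtained expected error $O(\log^{3/2}|\calY|/\sqrt{\rho})$ by descending a
binary tree (Section~\ref{sec:bintree}). Leeman and
Manurangsi~\cite[Theorem 5]{LM26} improved this to
$O(\log|\calY| \cdot (\log\log|\calY|)^{11}/\sqrt{\rho})$, and left open whether the
$\log\log$ factors can be removed. Both algorithms use queries that are not sums over
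users. This is necessary: with sums alone, Selection requires
$\Omega(\sqrt{|\calY|/\rho})$ samples~\cite{AFN26}.

\subsection{Our Contribution}

We give a short, self-contained proof of the theorem of Leeman and Manurangsi, in the
following stronger form.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
In the model of Definition~\ref{def:model}, Selection can be solved with expected
error $O(\log|\calY|/\sqrt{\rho})$.
\end{theorem}

Here is the idea, for $\rho = 1$. Subtract from each loss an independent exponential
variable whose mean $\lambda$ is a large constant. This changes the losses by
$O(\log|\calY|)$, and it leaves fewer than $e^{x/\lambda}$ rivals, in expectation,
within $x$ of the new best candidate. Now descend a \emph{random} binary tree. Each
split separates about half of the rivals from the best candidate, so its lead after $t$
rounds is $\Omega(t)$. Round $t$ can therefore tolerate noise of size $t^{2/3}$, which
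costs a budget of only $t^{-4/3}$. These costs have a bounded sum, however deep the tree
is.

\paragraph{Relation to earlier work.}
Two insights come from~\cite{LM26}: the tree algorithm succeeds when the best candidate
has a large lead, and random subsampling can create such a lead. Their algorithm samples
$2^{\Theta(\sqrt{\log|\calY|})}$ subsets of various sizes, and finds one with a large
lead by recursively solving an auxiliary Selection problem. We need no such search,
because the descent itself does the subsampling. Our last step, which compares the
outputs of two runs, is a recursive form of their Algorithm~3.

Exponential shifts are familiar from report-noisy-max~\cite{DR14,DKS21}, although here
they may be made public and play no part in privacy. The bound on the number of rivals
(Lemma~\ref{lem:shift}) is known from graph clustering with random
shifts~\cite{MPX13}; see \cite[Lemma 2.2 and Corollary 3.1]{MPVX15}. We reprove it by
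the usual privacy argument for report-noisy-max.

\subsection{Discussion and Open Questions}

The high-probability form of the main theorem of~\cite{LM26} also follows from ours
(Appendix~\ref{app:whp}). Moreover, our argument uses little about the noise. With
Laplace noise it gives expected error
$O(\log|\calY| \cdot (\log\log|\calY|)^2/\eps)$ (Appendix~\ref{app:laplace}). This
improves on Steinke's $O(\log^2|\calY|/\eps)$ and so addresses a second question
of~\cite{LM26}. We do not know whether $O(\log|\calY|/\eps)$ is possible in that model.

Definition~\ref{def:model} does not charge for the number of queries, and we have
optimized neither this number nor the constants. Our algorithm makes
$O(|\calY|\log|\calY|)$ queries as written, and
$O(\log|\calY| \cdot \log\log|\calY|)$ if it is stopped early (see the end of
Section~\ref{sec:expected}). The algorithm of~\cite{LM26} makes $O(\log|\calY|)$
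queries, and one may ask for our error bound with that many.

\section{Preliminaries}

We write $\log$ for $\log_2$, and set $n = |\calY|$, $K = \lceil \log n \rceil$ and
$H_n = \sum_{i=1}^n 1/i$. In the analysis the dataset $X$ is fixed, and we abbreviate
$\ell_y(X)$ to $\ell_y$.

A function has \emph{sensitivity 1} if its values on any two neighboring datasets differ
by at most one; the neighboring relation is arbitrary. This property is preserved by
adding a constant, by taking a minimum of such functions, and by taking half the
difference of two of them.

An exponential variable $R$ with mean $\lambda$ satisfies
$\Pr[R \ge u] = \min\{1, e^{-u/\lambda}\}$ for all $u \in \R$. The maximum of $n$
independent copies has expectation $\lambda H_n$.

\subsection{The Binary Tree Algorithm}\label{sec:bintree}

To \emph{compare} two non-empty sets $\calC_1, \calC_2 \subseteq \calY$, ask the
sensitivity-1 query
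\[
q = \tfrac12 \Big( \min_{y \in \calC_1} \ell_y - \min_{y \in \calC_2} \ell_y \Big).
\]
The \emph{winner} is $\calC_2$ if the answer $q + Z$ is positive, and $\calC_1$
otherwise. The set with the larger minimum can win only if $|q| \le |Z|$, so
\begin{equation}\label{eq:compare}
\min_{y \in \text{winner}} \ell_y \;\le\; \min_{y \in \calC_1 \cup \calC_2} \ell_y + 2|Z|.
\end{equation}

Steinke's algorithm halves the candidate set repeatedly by such comparisons, and so ends
within $K$ rounds. With his choice $\rho_t = \rho/K$, summing~\eqref{eq:compare} over the
rounds gives expected error $O(K^{3/2}/\sqrt{\rho})$. Algorithm~\ref{alg:tree} differs
from his only in that the splits are random and the budgets may vary.

\begin{algorithm}[ht]
\caption{$\bintree((\ell_y)_{y \in \calY}; \rho_1, \dots, \rho_K)$, after~\cite{Ste25}}
\label{alg:tree}
\begin{algorithmic}[1]
\State $\calC \gets \calY$, \ $t \gets 1$
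\While{$|\calC| > 1$}
\State Split $\calC$ uniformly at random into $\calC_1, \calC_2$ of sizes
$\lceil |\calC|/2 \rceil$ and $\lfloor |\calC|/2 \rfloor$
\State Compare $\calC_1$ and $\calC_2$ with budget $\rho_t$
\State $\calC \gets$ the winner, \ $t \gets t+1$
\EndWhile
\State \Return the remaining candidate
\end{algorithmic}
\end{algorithm}

We denote the noise of round $t$ by $Z_t \sim \calN(0, \frac{1}{2\rho_t})$, and regard
$Z_1, \dots, Z_K$ as drawn in advance.

\section{A Simple Algorithm for Selection}

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\rho > 0$, Algorithm~\ref{alg:select} uses budget at most $\rho$ and solves
Selection with expected error $O(\log|\calY|/\sqrt{\rho})$.
\end{theorem}

We first bound the probability that \bintree\ misses the best candidate. We then show
that shifting the losses makes this probability at most $1/2$, and finally pass to
expected error.

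\subsection{Binary Tree, Revisited: Instances with Few Rivals Are Easy}

\begin{definition}[Rivals]
Suppose that $(\ell_y)_{y \in \calY}$ has a unique minimizer $y^*$. For $x \ge 0$, an
\emph{$x$-rival} is a candidate $y \ne y^*$ with $\ell_y \le \ell_{y^*} + x$. We write
$N_\ell(x)$ for the number of $x$-rivals.
\end{definition}

\begin{lemma}\label{lem:tree}
If $(\ell_y)_{y \in \calY}$ has a unique minimizer $y^*$, then for every $\xi > 0$ the
output of Algorithm~\ref{alg:tree} satisfies
\[
\Pr[y_{\out} \ne y^*] \;\le\; \sum_{t=1}^K \Pr\big[2|Z_t| > t\xi\big]
+ \sum_{t=1}^K 2^{1-t} N_\ell(t\xi).
\]
\end{lemma}

\begin{proof}
Suppose that $y^*$ is discarded in round $t$. By~\eqref{eq:compare}, the winning half
contains some $y \ne y^*$ with $\ell_y \le \ell_{y^*} + 2|Z_t|$. So either
$2|Z_t| > t\xi$, or some $t\xi$-rival survived the first $t-1$ rounds together with $y^*$.

Whatever happened earlier, a random split of $m \ge 2$ candidates keeps two given ones
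together with probability at most $\frac{\lceil m/2 \rceil - 1}{m-1} \le \frac12$. Hence
a fixed rival and $y^*$ both survive $t-1$ rounds with probability at most $2^{1-t}$. A
union bound over rounds and rivals proves the lemma.
\end{proof}

\subsection{The Shifted Algorithm and Its Guarantee}

Algorithm~\ref{alg:shift} runs \bintree\ on randomly shifted losses. The shifts do not
depend on $X$, so each $\tell_y$ has sensitivity 1. The total budget is at most $\rho$,
because $\sum_{t \ge 1} t^{-4/3} \le 1 + \int_1^\infty s^{-4/3}\,ds = 4$.

\begin{algorithm}[ht]
\caption{$\shifttree((\ell_y)_{y \in \calY}; \rho)$}
\label{alg:shift}
\begin{algorithmic}[1]
\State $\xi \gets 8/\sqrt{\rho}$, \ $\lambda \gets 18\xi$, \ and
$\rho_t \gets \rho/(4t^{4/3})$ for $t = 1, \dots, K$
\State Draw independent exponential variables $(R_y)_{y \in \calY}$ with mean $\lambda$
\State $\tell_y \gets \ell_y - R_y$ for each $y \in \calY$
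\State \Return $\bintree((\tell_y)_{y \in \calY}; \rho_1, \dots, \rho_K)$
\end{algorithmic}
\end{algorithm}

Assume $n \ge 2$, and let $\tilde y$ be the minimizer of the shifted losses, which is
almost surely unique.

\begin{theorem}\label{thm:half}
Algorithm~\ref{alg:shift} returns $\tilde y$ with probability at least $1/2$, over the
shifts, the splits and the noise.
\end{theorem}

The reason is that every instance has few rivals once it is shifted.

\begin{lemma}[cf.~\cite{MPVX15}]\label{lem:shift}
For every $x \ge 0$, we have $\E[N_{\tell}(x)] \le e^{x/\lambda} - 1$.
\end{lemma}

\begin{proof}
Fix $y$ and let $m_y = \min_{z \ne y} \tell_z$, which is independent of $R_y$. For every
$u \in \R$ we have $\Pr[R_y \ge u - x] \le e^{x/\lambda} \Pr[R_y \ge u]$. Conditioning on
$m_y$ and taking $u = \ell_y - m_y$ gives
\[
\Pr[\tell_y \le \tell_{\tilde y} + x] \;\le\; \Pr[\tell_y \le m_y + x]
\;\le\; e^{x/\lambda} \Pr[\tell_y \le m_y] \;=\; e^{x/\lambda} \Pr[\tilde y = y].
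\]
Summing over $y$ yields $1 + \E[N_{\tell}(x)] \le e^{x/\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Apply Lemma~\ref{lem:tree} to $\tell$ and average over the shifts. It suffices to bound
each of the two sums by $1/4$.

The variable $2Z_t/(t\xi)$ is a centered Gaussian with variance
$2/(\rho_t t^2 \xi^2) = t^{-2/3}/8$. Markov's inequality for its fourth power gives
\[
\sum_{t=1}^K \Pr\big[2|Z_t| > t\xi\big]
\;\le\; \sum_{t \ge 1} 3 \Big( \frac{t^{-2/3}}{8} \Big)^2
\;=\; \frac{3}{64} \sum_{t \ge 1} t^{-4/3} \;\le\; \frac14 .
\]
By Lemma~\ref{lem:shift}, the choice $\lambda = 18\xi$ and the inequality
$e^{1/18} \le 18/17$,
\[
\sum_{t=1}^K 2^{1-t}\, \E[N_{\tell}(t\xi)]
\;\le\; \sum_{t \ge 1} 2^{1-t} \big( e^{t/18} - 1 \big)
\;\le\; 2 \sum_{t \ge 1} \Big( \frac{9}{17} \Big)^t - 2 \;=\; \frac14 . \qedhere
\]
\end{proof}

\subsection{From Constant Probability to Expected Error: Proof of
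Theorem~\ref{thm:main}}\label{sec:expected}

When \shifttree\ fails, its error may be large. We therefore try again on the remaining
candidates with a third of the budget, and compare the two results. The smaller budget
multiplies the error of the second attempt by $\sqrt3$. But that attempt is needed at most
half of the time, and $\sqrt3/2 < 1$.

\begin{algorithm}[ht]
\caption{$\select((\ell_y)_{y \in \calY}; \rho)$}
\label{alg:select}
\begin{algorithmic}[1]
\If{$|\calY| = 1$} \Return the only candidate \EndIf
\State $y_1 \gets \shifttree((\ell_y)_{y \in \calY}; \rho/3)$
\State $y_2 \gets \select((\ell_y)_{y \in \calY \setminus \{y_1\}}; \rho/3)$
\State Compare $\{y_1\}$ and $\{y_2\}$ with budget $\rho/3$
\State \Return the winning candidate $y_{\out}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By induction on $n$, the algorithm makes at most $n(K+1)$ queries and uses budget at most
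$\rho$. We show, also by induction, that for every $\rho$ its expected error is at most
$2000 H_n/\sqrt{\rho}$. For $n = 1$ the error is zero, so let $n \ge 2$ and
$\ell^* = \min_{y \in \calY} \ell_y$.

Let $R_y$ and $\tilde y$ be the shifts and the shifted minimizer in the call that
produces $y_1$. Let $\calF$ be the event $y_1 \ne \tilde y$, and let $D \ge 0$ be the
error of $y_2$ on the instance $\calY \setminus \{y_1\}$.
\begin{itemize}
\item If $\calF$ does not occur, then
$\ell_{y_1} - R_{y_1} = \min_y (\ell_y - R_y) \le \ell^*$, so
$\ell_{y_1} \le \ell^* + \max_y R_y$.
\item In all cases $\min\{\ell_{y_1}, \ell_{y_2}\} \le \ell^* + D$, since either
$\ell_{y_1} = \ell^*$ or deleting $y_1$ leaves the minimum loss unchanged.
\end{itemize}
Let $Z \sim \calN(0, \frac{3}{2\rho})$ be the noise in the last comparison.
By~\eqref{eq:compare},
\begin{equation}\label{eq:error}
\ell_{y_{\out}} - \ell^* \;\le\; 2|Z| + \max_y R_y + \mathbf{1}_{\calF} \cdot D.
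\end{equation}
The first term has expectation at most $\sqrt{6/\rho} \le 3/\sqrt{\rho}$. The second has
expectation $144 H_n \sqrt{3/\rho} \le 250 H_n/\sqrt{\rho}$. For the third,
Theorem~\ref{thm:half} gives $\Pr[\calF] \le 1/2$. Conditioned on the whole call that
produces $y_1$, which determines $\calF$, the inductive hypothesis bounds the expectation
of $D$ by $2000 H_{n-1} \sqrt{3/\rho}$. Therefore
\[
\E[\ell_{y_{\out}} - \ell^*]
\;\le\; \Big( 3 + 250 + \frac{\sqrt3}{2} \cdot 2000 \Big) \frac{H_n}{\sqrt{\rho}}
\;\le\; \frac{2000 H_n}{\sqrt{\rho}} .
\]
Since $H_n \le 2\log n$ for $n \ge 2$, the theorem follows.
\end{proof}

\paragraph{Fewer queries.}
One may cut off the recursion at depth $d$ and run \bintree\ with equal budgets there.
Induction on $d$, using~\eqref{eq:error} as above, bounds the expected error by
$\big(2000 H_n + (\sqrt3/2)^d \cdot O(K^{3/2})\big)/\sqrt{\rho}$. A depth of $O(\log K)$
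thus preserves the guarantee of Theorem~\ref{thm:main} and needs only $O(K \log K)$
queries.

\appendix

\section{On High-Probability Guarantees}\label{app:whp}

Leeman and Manurangsi~\cite[Theorem 9]{LM26} also obtain error
$O\big(\log n \cdot (\log\log n)^{10} \cdot \log(\frac{\log n}{\beta})/\sqrt{\rho}\big)$
with probability $1-\beta$. Standard repetition turns Theorem~\ref{thm:main} into a
stronger bound.

\begin{corollary}
For all $\rho > 0$ and $\beta \in (0, 1/2)$, there is an algorithm with budget $\rho$
whose error is $O\big((\log n \cdot \sqrt{\log(1/\beta)} + \log(1/\beta))/\sqrt{\rho}\big)$
with probability at least $1 - \beta$.
\end{corollary}

\begin{proof}
Let $m = \lceil \log(2/\beta) \rceil$. Run \select\ independently $m$ times and query the
loss of each output, giving every run and every such query budget $\rho/(2m)$. Return the
output with the smallest answer.

By Markov's inequality, except with probability $2^{-m}$, some run has error at most
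$4000 H_n \sqrt{2m/\rho}$. The last $m$ queries have noise variance $m/\rho$, so their
answers are all accurate to within $2m/\sqrt{\rho}$, except with probability
$2m e^{-2m} \le 2^{-m}$. Hence, with probability at least $1 - 2^{1-m} \ge 1 - \beta$, the
error is at most $4000 H_n \sqrt{2m/\rho} + 4m/\sqrt{\rho}$.
\end{proof}

\section{On Laplace Noise}\label{app:laplace}

In the Laplace version of Definition~\ref{def:model}, a query with budget $\eps_i$ is
answered with Laplace noise of scale $1/\eps_i$, and $\sum_i \eps_i \le \eps$.

\begin{theorem}
In the Laplace model, Selection on $n \ge 4$ candidates can be solved with expected error
$O(\log n \cdot (\log\log n)^2/\eps)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:tree} and~\ref{lem:shift} and inequality~\eqref{eq:error} do not depend on
the distribution of the query noise. In \shifttree\ with budget $\eps$, take
\[
\eps_t = \frac{\eps}{t H_K}, \qquad \xi = \frac{2 H_K \ln(4K)}{\eps}, \qquad
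\lambda = 18\xi .
\]
The budgets sum to $\eps$, and $\Pr[2|Z_t| > t\xi] = e^{-t\xi\eps_t/2} = 1/(4K)$. So the
first sum in the proof of Theorem~\ref{thm:half} equals $1/4$. The bound on the second is
unchanged, and that theorem still holds.

In \select, give the three steps budgets $\eps/6$, $2\eps/3$ and $\eps/6$, in that order.
For $n \ge 2$, the first two terms of~\eqref{eq:error} have total expectation $A_n/\eps$,
where $A_n = 12 + 216 H_K \ln(4K) H_n$ is non-decreasing in $n$. By induction the expected
error is at most $4A_n/\eps$, since $A_n + \frac12 \cdot \frac32 \cdot 4A_n = 4A_n$.
\end{proof}

\end{document}
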